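# Weisfeiler and Lehman Go Depth-First: Path Complexes Identify All Triangle-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path Weisfeiler-Lehman (PWL) test of Truong and Chin refines colors on the simple paths of a graph. Their main theorem states that PWL is at least as powerful as the cellular test CWL($k$-IC), which uses induced cycles of length at most $k$. We prove that the same test identifies every triangle-free graph. Paths of length $q+2$ suffice when no cycle is longer than $q$, and this is optimal up to an additive two. Consequently, PWL is a complete isomorphism test on all graphs once every edge is subdivided. The cellular test, in contrast, fails on a pair of bipartite graphs for every $k$. We also make the original comparison exact: on arbitrary graphs and for $k\ge4$, PWL is at least as powerful as CWL($k$-IC) if and only if it uses paths of length $k$, and it is then strictly more powerful.

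## 1 Introduction

Message-passing graph neural networks (GNNs) separate no more graphs than the 1-WL test (Xu et al. 2019; Morris et al. 2019). Topological GNNs pass this barrier by attaching cells to cliques or induced cycles, which leads to the tests SWL and CWL (Bodnar et al. 2021a,b). Truong and Chin (2023) use simple paths as cells. They state that the resulting test, PWL, is at least as powerful as SWL and CWL($k$-IC).

This comparison does not say which graphs PWL identifies, or how long its paths must be. The difficulty is that PWL treats a path and its reverse as one cell, and is never told whether the ends of a long path are adjacent. Indeed, a path that closes into a cycle can receive the same final color as an induced path (Section 5.1).

**Main Contributions.** We prove that PWL identifies every triangle-free graph, in a dimension controlled by its longest cycle (Theorem 14). We deduce completeness on all graphs after subdivision (Corollary 15). For arbitrary graphs, we find the exact dimension at which PWL subsumes CWL($k$-IC), and show that the inclusion is strict (Theorem 6). All results concern the unmodified test with a constant initial coloring.

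## 2 Preliminaries

### 2.1 Path Complex

Graphs are finite and simple, and $u\sim v$ denotes adjacency.

**Definition 1** (Truong and Chin 2023). An *$m$-path* is a sequence $P=v_0\dots v_m$ of distinct vertices, with consecutive ones adjacent. Its *dimension* is $m$, and $\bar P$ is its reverse. The *path complex of dimension $p$* has one cell $\{P,\bar P\}$ for each path of dimension at most $p$. The *faces* of $P$ are the $(m-1)$-paths obtained by deleting one vertex, and $P$ is a *coface* of each.

We write
$$P^\ell=v_0\dots v_{m-1},\qquad P^r=v_1\dots v_m,\qquad P^\circ=v_1\dots v_{m-1},$$
and call $P^\circ$ the *middle*. Let $L(P)$ and $R(P)$ be the sets of neighbors of $v_0$ and of $v_m$ outside $P$. They give the *left extensions* $wP$ and the *right extensions* $Pw$.

A chord $v_iv_j$ with $j-i\ge2$ has *span* $j-i$ and *position* $i$. For $m\ge2$, the path is *closed* if $v_0\sim v_m$, and $\mathrm{cl}(P)\in\{0,1\}$ indicates this. A path is *thin* if it has no chord of span 2. For $m\ge1$, this means that $P^\ell$ and $P^r$ are its only faces. In a triangle-free graph all paths are thin.

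### 2.2 Complex Lifting Transformations

A *ring* is an induced cycle. The lifting $k$-IC adds to the vertices and edges one 2-cell for each ring of length at most $k$, whose faces are its edges. The clique lifting has one cell for each clique.

### 2.3 Weisfeiler-Lehman Tests

**Definition 2.** A coloring of a complex is *stable* if the color of a cell determines its dimension, the multiset of its face colors, and the multiset of its coface colors.

CWL($k$-IC) and SWL compute the coarsest stable coloring of the respective lifting. We always color two graphs $G,H$ together. A test *distinguishes* them if their color histograms differ. It *identifies* $G$ if it distinguishes $G$ from every graph not isomorphic to $G$.

## 3 Path Weisfeiler-Lehman Test

### 3.1 Procedure

PWL($p$) starts with a constant coloring of the path complex of dimension $p$. It repeatedly hashes the color of a cell together with two multisets: its face colors, and the pairs $(c(\tau),c(\delta))$ in which $\delta$ is a coface and $\tau$ is another face of $\delta$.

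The final coloring is stable, because each coface occurs in these pairs a positive number of times that its color determines. Every stable coloring refines it, by induction on the rounds. Below, $c$ denotes any stable coloring of the path complex of dimension $p\le\infty$ of $G\sqcup H$.

### 3.2 Theoretical Results

Proofs are in Appendix A. We first describe what a color can conceal about subpaths.

**Definition 3.** *Row $j$* of $v_0\dots v_m$ is the sequence of colors $c(v_i\dots v_{i+j})$, for $0\le i\le m-j$. Thin paths $P,Q$ of positive dimension are *aligned* if $c(P)=c(Q)$ and $c(P^\ell)=c(Q^\ell)$. A path is *symmetric* if it is aligned with its reverse. A color of thin paths is *ambiguous* if it does not determine the color of the middle.

Thin paths of the same color can always be aligned by reversing one if necessary.

**Proposition 4.** *Let $P,Q$ be aligned $m$-paths, and suppose that $j$ is the highest row in which they differ. Then $j\le m-2$, and this row reads $\alpha\beta\alpha\cdots$ in $P$ and $\beta\alpha\beta\cdots$ in $Q$. Every lower row is 2-periodic, and is the same in $P$ and $Q$ up to exchanging its two entries.*

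Thus an ambiguous color has exactly two middle colors $\alpha,\beta$. Moreover, for any real function of colors, the difference between $P$ and $Q$ along a row has the form $(-1)^i\varepsilon$.

Call the multiset of edge colors of a ring its *type*.

**Lemma 5.** *Let $3\le n\le p$. The color of a thin path of dimension between $1$ and $n-2$ determines the multiset of types of the $n$-rings containing it.*

**Theorem 6.** *Let $k\ge4$. PWL($p$) is at least as powerful as CWL($k$-IC) if and only if $p\ge k$, and it is then strictly more powerful. In fact, PWL(4) distinguishes two bipartite graphs that neither SWL nor any CWL($k$-IC) distinguishes.*

For Lemmas 8–13, **$G$ and $H$ are connected, triangle-free, and share a color**. Stability and connectivity imply that they share all colors.

Let $g(P)$ be the number of edges with an endpoint on $P$. Then
$$|R(P)|=g(P)-g(P^\ell),\qquad |L(P)|=g(P)-g(P^r),\tag{1}$$
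$$\mathrm{cl}(P)=|R(P^r)|-|R(P)|=g(P^\ell)+g(P^r)-g(P)-g(P^\circ).\tag{2}$$
A vertex $v$ has $g(v)$ cofaces, and any other path has $|L(P)|+|R(P)|$. By induction, color determines $g$ in dimensions below $p$.

**Definition 7.** A *track* of dimension $k\ge2$ is a nonempty set $\mathcal T$ of oriented $k$-paths with the following properties.

- (T1) For every $(k+1)$-path $S$, we have $S^\ell\in\mathcal T$ if and only if $S^r\in\mathcal T$.
- (T2) Every *station*, meaning a path $P^\ell$ or $P^r$ with $P\in\mathcal T$, has both a left and a right extension in $\mathcal T$.

A *trajectory* is a two-way infinite sequence in which every $k+1$ consecutive vertices form a member of $\mathcal T$.

**Lemma 8.** *Suppose a color of dimension $k<p$ is ambiguous with middle colors $\alpha,\beta$. The paths whose colors are ambiguous with these middle colors form a track $\mathcal A$, which has members in both $G$ and $H$.*

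**Lemma 9.** *Every track in $G$ has a station $\tau$ for which $G-\tau$ is connected.*

We next define the part of the graph that depth-first search explores from a path.

**Definition 10.** The *future* $F(P)$ is the union of the components of $G-P$ adjacent to the last vertex of $P$, and likewise in $H$. Let $\varphi(P)$ be the isomorphism type of the subgraph induced on $P\cup F(P)$. Here the vertices of $P$ are numbered, and every vertex is labeled by its degree in the whole graph. Define $\psi(P)$ in the same way on $P\cup F(P)\cup F(\bar P)$, and call $P$ *full* if this is the whole graph.

A color is *settled* if any two of its paths can be aligned so as to have equal $\psi$. The *profile* of a path lists its vertex degrees and chords by position. An aligned pair is *discordant* if its profiles differ.

The type $\psi(P)$ carries the same information as $(\varphi(P),\varphi(\bar P))$. If a full path has a settled color, then $G\cong H$. Indeed, one graph then embeds in the other with all degrees preserved, and both are connected.

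**Lemma 11.** *Let $p=\infty$ and $G\not\cong H$. Suppose a color $\gamma$ of positive dimension has no discordant pair, and all its coface colors are settled and unambiguous. Then $\gamma$ is settled.*

**Lemma 12.** *If $p=\infty$, then $G\cong H$.*

**Lemma 13.** *Let $q\ge2$ and $p\ge q+2$, and suppose $G$ has no cycle longer than $q$. Then the restriction of $c$ to dimensions at most $q+1$ extends to a stable coloring of all paths.*

These lemmas give our main result.

**Theorem 14.** *PWL identifies every triangle-free graph. More precisely, for $q\ge2$, PWL($q+2$) identifies every triangle-free graph with no cycle longer than $q$. For $q\ge4$, PWL($q-1$) does not.*

**Corollary 15.** *Subdividing every edge once and running PWL is a complete isomorphism test on all graphs. Dimension $2q+2$ suffices to identify a graph with no cycle longer than $q$, for $q\ge2$.*

## 4 Realization via Message-passing Neural Networks

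Path Complex Networks with injective aggregators and enough layers are as powerful as PWL (Truong and Chin 2023), so they inherit these guarantees. With $n$ vertices and maximum degree $b\ge2$, the complex in Theorem 14 has $O(nb^{q+2})$ cells. For fixed $b$ and $q$, this is linear in $n$.

## 5 Examples

### 5.1 Cycles

Let $k\ge4$ and $p<k$. Both $2C_k$ and $C_{2k}$ have $2k$ cells in every dimension up to $p$. Each cell has two faces unless it is a vertex, and two cofaces unless its dimension is $p$. Coloring by dimension is therefore stable, and PWL($p$) fails. CWL($k$-IC) succeeds because only $2C_k$ has 2-cells.

Next, add the chords $v_0v_4$ and $v_2v_6$ to the cycle $v_0\dots v_7$, and color paths by automorphism orbit. The closed path $v_0\dots v_4$ and the induced path $v_1\dots v_5$ have the same face colors and coface colors. Merging their orbits preserves stability, so PWL never separates these two paths.

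### 5.2 Block Designs

Take the points $\mathbb Z_7$ and two families of 14 blocks. The first contains every translate of $\{0,1,3\}$ twice. The second contains the translates of $\{0,1,3\}$ and of $\{0,2,3\}$, which are all distinct.

For each family, join every point to every block. For each incident pair $a\in b$, also add a path $a\,u\,v\,b$ on two new vertices. The result is bipartite. Its rings are the added squares and the squares of $K_{7,14}$.

For distinct points $a,a'$, the numbers of blocks containing both, only $a$, only $a'$, and neither are $2,4,4,4$ in both families. Every block has three points. Hence the number of squares through $ab$ with a given number of incident pairs depends only on whether $a\in b$.

Color vertices and edges by their roles, separating incident from non-incident pairs, and color rings by type. This coloring is stable and has equal histograms. So every CWL($k$-IC) fails. SWL fails too, since there are no triangles.

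The incident pairs are exactly the edges on 79 rings, so PWL(4) recognizes them by Lemma 5. In the first graph, take two copies $b,b'$ of a block and $a\in b$. The path $b\,a\,b'$ lies on two squares made entirely of incident pairs. In the second graph, every 2-path lies on at most one such square. By Lemma 5, PWL(4) distinguishes the graphs.

## 6 Discussion and Related Works

**Higher-order GNNs.** The closest result is the comparison theorem of Truong and Chin (2023). Its proof assumes a color-preserving bijection between the families of paths associated with rings, and Lemma 5 removes the need for that assumption. Their experimental discussion suggests that dimension $k-1$ suffices, which Section 5.1 rules out. Akbari, Souza and Garg (2026) study the logical expressiveness of topological networks. The preprint arXiv:2612.43306 approaches identification differently, through 3-WL on iterated line graphs.

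**Path-based Graph Learning.** Michel et al. (2023) show that trees of simple paths refine 1-WL. Graziani et al. (2023, 2024) give identification results for certain graph classes, cycle counting, and incomparability with $k$-WL. Paolino et al. (2024) count cycles and homomorphisms from cactus graphs. These methods update vertices from ordered paths, whereas PWL sees only incidences between unoriented paths. We know of no earlier completeness theorem for PWL.

**Techniques.** Successive extensions of a path form the path tree of Godsil (1981). In triangle-free graphs, consecutive dimensions of the complex are closely related to the path graphs of Broersma and Hoede (1989). Lemma 9 maximizes a component of the complement, a classical device for non-separating subgraphs (see Thomassen and Toft 1981). Lemma 12 uses the path rotation of Pósa (1976).

**Limitations.** We do not prove completeness for graphs with triangles without subdivision. The least dimension in Theorem 14 is only located in $\{q,q+1,q+2\}$ for $q\ge4$. For unbounded $q$, the complex can be exponentially large. Our results concern expressivity, and we report no training experiments.

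**Future Works.** With triangles, deleting an interior vertex can also produce a face. Completeness without subdivision seems to require understanding when colors separate such faces from $P^\ell$ and $P^r$.

## 7 Conclusion

Refinement on unoriented paths determines every triangle-free graph, and every graph after subdivision. On arbitrary graphs, it overtakes the ring-based cellular test exactly when the path length reaches the ring length.

## A Proofs

### A.1 Proof for Proposition 4

Rows $m$ and $m-1$ agree. Each row determines the unordered pairs of consecutive entries in the row below. Two sequences with the same such pairs agree everywhere if they agree somewhere. So the two rows $j$ differ everywhere, and must be $\alpha\beta\alpha\cdots$ and $\beta\alpha\beta\cdots$.

Suppose row $i\ge1$ alternates between $a$ and $b$ in both paths, and each of $aba$ and $bab$ occurs in at least one of them. Let $u_0u_1u_2u_3$ lie below $aba$, so that $u_2\in\{u_0,u_1\}$. If $u_2=u_0$, then $a$ and $b$ have the same pair of face colors. Otherwise $b$ has the pair $\{u_1,u_1\}$, and $bab$ forces the same pair on $a$.

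Thus row $i-1$ alternates on one common pair in both paths. It has at least four entries, so the induction continues. ∎

### A.2 Proof for Lemma 5

An edge $e$ has three non-thin cofaces for each triangle through it, and their faces are the edges of that triangle. This proves the case $n=3$. In particular, $c(e)$ determines the number $t(e)$ of triangles through $e$.

Let $n\ge4$. Call row 1 of a path its *word*. By Proposition 4, thin paths of equal color have equal words up to reversal, unless the words are $xy\cdots x$ and $yx\cdots y$ with $x\ne y$. An *opening* is a path obtained by deleting one edge from a ring of length at least four.

**Step 1: extension colors.** Let $N(P)$ be the multiset of colors of the added edges over all thin extensions of $P$. Its size $\nu(P)$ is determined by $c(P)$ in dimensions below $p$.

Suppose $S$ has dimension at least three and $S^\ell,S^r$ are induced. Comparing extensions at each end gives
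$$N(S^\ell)+N(S^r)=N(S)+N(S^\circ)+2\,\mathrm{cl}(S)\,[z],\tag{3}$$
where $[z]$ is one copy of the color of the closing edge, if there is one.

We claim that, for induced paths and openings of positive dimension below $p$, the color and the word $\omega$ determine $N$. Match the thin cofaces of two such paths by color. Matched cofaces add the same letter, except possibly when $\omega=(xy)^h$ with $x\ne y$.

In that case, cofaces that break the alternation are matched with equal words up to reversal. They lie on the same side, because $\omega$ is neither constant nor a palindrome. For $v_0\dots v_m$, the number of thin right extensions minus the number of thin left extensions is
$$\deg v_m-\deg v_0-t(v_{m-1}v_m)+t(v_0v_1).$$
Since $m$ is even, $\deg v_m-\deg v_0$ is an alternating sum of the numbers $\deg v_i+\deg v_{i+1}$. So $\omega$ determines this difference, and the color determines the total. The numbers of extensions that continue the alternation therefore also agree on each side. This proves the claim.

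**Step 2: induced paths.** If an $m$-path $P$ with $m\le n-2$ lies on an $n$-ring, then every path $Q$ of its color is induced.

For $m\le2$ this follows from thinness. For $m\ge3$, induction shows that the faces of $Q$ are induced. Suppose $Q$ is closed. Extend $P$ along the ring to $S=Pw$, and take $S'=Qw'$ of the same color, reversing $Q$ if necessary. By induction, (3) applies to all four faces of $S$ and $S'$. Taking sizes in (3) and using Proposition 4,
$$\mathrm{cl}(S^r)-\mathrm{cl}(S'^r)=-\bigl(\mathrm{cl}(P)-\mathrm{cl}(Q)\bigr)=1.$$
This is impossible, since $S^r$ is induced.

**Step 3: the number of rings.** Let $\tau,\tau'$ be $(n-2)$-paths of equal color, with $\tau$ on an $n$-ring. Each such ring gives two openings, $w\tau$ and $\tau w$. By Step 2, (3) applies to every path having the color of one of these openings.

Align $\tau,\tau'$ so that $\nu(\tau^\ell)\ge\nu(\tau^r)$. Let a coface $S'$ of $\tau'$ have the color of an opening $S$ over $\tau$. When we take sizes in (3), only the term for the middle can differ between $S$ and $S'$.

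If $\nu(\tau^\ell)=\nu(\tau^r)$, then $S'$ is closed. If the inequality is strict and $S=w\tau$, then $S'$ cannot be a right extension, since that would give $\mathrm{cl}(S')>1$. So it is a closed left extension. In both cases $\tau'$ lies on at least as many $n$-rings as $\tau$, and equality follows by symmetry.

**Step 4: the words agree.** Suppose the words of $\tau,\tau'$ differ even up to reversal. They are then $xy\cdots x$ and $yx\cdots y$, and $n$ is odd. Extend $\tau$ along its ring, and extend $\tau'$ to an aligned path. By Proposition 4 both words still alternate, so the two right faces form another pair of the same kind. Repeating this makes the edge colors alternate around an odd cycle, a contradiction.

We may therefore orient $\tau,\tau'$ to have a common word $\omega$.

**Step 5: the types.** The two openings of a ring through $\tau$ have words $\omega b$ and $a\omega$, with closing colors $a$ and $b$. Let $r\in\{0,1,2\}$ count those of the two words that are not 2-periodic.

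Suppose $\omega b$ is not 2-periodic. Every path aligned with this opening has the same rows of positive index, by Proposition 4. Step 1 and (3) show that it too is closed, with closing color $a$.

A matching coface of $\tau'$ thus gives a ring of the same type. Its word is $\omega b$, or else $b\omega$ with $\omega$ a palindrome. In either case $r$ is preserved. The same holds for $a\omega$. Counting these openings with weight $1/r$ shows that the rings with $r>0$ have equal multisets of types.

All rings with $r=0$ have one type, which $\omega$ determines. Their numbers agree by Step 3. This proves the lemma in dimension $n-2$.

Finally, an $n$-ring through a shorter path of positive dimension contains exactly two of its thin cofaces. Downward induction completes the proof. ∎

### A.3 Proof for Theorem 6

Let $p\ge k$, and suppose the PWL($p$) histograms agree. Keep the vertex and edge colors, and color rings by type. By Lemma 5, this is a stable coloring of the $k$-IC lifting. Summing over edges counts each $n$-ring $n$ times, so the ring histograms also agree. Hence CWL($k$-IC) does not distinguish the graphs.

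Section 5.1 shows that $p\ge k$ is necessary, and Section 5.2 gives strictness. ∎

### A.4 Proof for Lemma 8

The set $\mathcal A$ is closed under reversal. Suppose $S^\ell\in\mathcal A$. Choose a path of the same color with the other middle color, and extend it to a path $S'$ aligned with $S$, reversing it first if necessary. By Proposition 4, their rows $k-2$ are $\alpha\beta\alpha\beta$ and $\beta\alpha\beta\alpha$. Hence $S^r$ and $S'^r$ have equal colors and different middle colors. This proves (T1).

A station $\tau$ has face colors $\alpha,\beta$, say $c(\tau^\ell)=\alpha$. Its left extensions have middle color $\alpha$, and its right extensions have middle color $\beta$. So the side of an unambiguous coface is determined by its color. By (1), all paths aligned with $\tau$ therefore have equally many ambiguous right extensions.

This number is positive. Take an ambiguous coface color of $\tau$, and a path $P$ of that color with middle color $\beta$. Orient it so that $c(P^\ell)=c(\tau)$. Then $P^\ell$ is aligned with $\tau$. The left side is symmetric, which proves (T2).

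Since $G$ and $H$ share all colors, $\mathcal A$ has members in both. ∎

### A.5 Proof for Lemma 9

Call an extension *allowed* if it lies in the track. Every station has allowed extensions $w_1\tau$ and $\tau w_2$. By (T1),
$$\tau w\text{ is allowed for }w\in R(\tau)\setminus\{w_1\},\qquad w\tau\text{ is allowed for }w\in L(\tau)\setminus\{w_2\}.\tag{4}$$
In particular, every vertex of $L(\tau)\cup R(\tau)$ is allowed at one end at least.

Choose a station $\tau=v_0\dots v_m$ and a component $K$ of $G-\tau$ with $|K|$ maximum.

Suppose an allowed extension avoids $K$, say on the right, and continue it along a trajectory. Let $v_a$ be the first vertex of $\tau$ adjacent to $K$. The new vertices $v_{m+1},\dots,v_{m+a+1}$ differ from $v_a,\dots,v_m$, so inductively none lies in $K$ or is adjacent to it. The station $v_{a+1}\dots v_{m+a+1}$ then avoids the connected set $K\cup\{v_a\}$, contradicting maximality.

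Thus $L(\tau)\cup R(\tau)\subseteq K$. In particular, $v_0$ is adjacent to $K$.

Suppose $C$ is another component of $G-\tau$. Its neighbors lie among $v_1,\dots,v_j$, where $v_j$ is the last one and $j<m$. Follow a trajectory leftward to the station $\sigma=v_{j-m}\dots v_j$. Inductively, none of $v_0,v_{-1},\dots,v_{j-m}$ lies in $C$ or is adjacent to it.

A neighbor $u_1\in C$ of $v_j$ therefore lies in $R(\sigma)\setminus L(\sigma)$, so $\sigma u_1$ is allowed by (4). Continue rightward with $u_2,\dots,u_{m-j+1}$. These vertices differ from $v_1,\dots,v_j$, so they stay in $C$. The station $v_1\dots v_ju_1\dots u_{m-j+1}$ avoids $K\cup\{v_0\}$, again a contradiction. ∎

Note that every extension of the station obtained is full.

### A.6 Proof for Lemma 11

First, $\psi(S)$ determines $\varphi(S^r)$. Indeed, write $S=wP$. A component of $G-P$ that does not contain $w$ remains a component of $G-S$. The component containing $w$ consists of $w$ and $F(\bar S)$.

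**Claim.** If $P,Q$ have color $\gamma$ and $\varphi(P)=\varphi(Q)$, then $\psi(P)=\psi(Q)$.

Call a coface $S$ *pendant* if it is not a subpath of a cycle. This can be read from $\psi(S)$. The extension $Pw$ is pendant exactly when the component of $w$ in $G-P$ is not adjacent to the first vertex of $P$.

Let $D(P)$ be the multiset of types $\varphi((Pw)^r)$ over pendant $Pw$. It lists each such component, with its attachments, once for each $w\in R(P)$ in it. So $\varphi(P)$ determines $D(P)$. Conversely, $D(P)$ determines these components with their multiplicities.

Add up the unordered pairs $\{\varphi(S^r),\varphi((\bar S)^r)\}$ over all pendant cofaces $S$ of $P$. The resulting multiset is
$$D(P)+D(\bar P)+|D(\bar P)|\,[\varphi(P)]+|D(P)|\,[\varphi(\bar P)].$$
It is the same for $Q$, because the coface colors are settled. We have $D(P)=D(Q)$, so comparing sizes gives $|D(\bar P)|=|D(\bar Q)|$. With $\rho=|D(P)|$, cancellation leaves
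$$D(\bar P)+\rho\,[\varphi(\bar P)]=D(\bar Q)+\rho\,[\varphi(\bar Q)].$$

If $\rho>0$, the unique type with the largest future is $\varphi(\bar P)$ on the left and $\varphi(\bar Q)$ on the right, so these are equal. If $\rho=0$, then $D(\bar P)=D(\bar Q)$ matches the components adjacent to the first vertex but not the last. The rest of $\psi$ is given by $\varphi(P)=\varphi(Q)$. This proves the claim.

Now let $P,Q$ be aligned paths of color $\gamma$.

*Case 1: $R(P)$ or $L(P)$ is empty.* Reversing both paths if necessary, (1) gives $R(P)=R(Q)=\emptyset$. The profiles agree, so $\varphi(P)=\varphi(Q)$ and the claim applies.

*Case 2: some coface of $P$ has a face of color other than $\gamma$.* We may assume this coface is $wP$. There is a coface $w'Q'$ of the same color, with $Q'\in\{Q,\bar Q\}$. These cofaces are aligned and not symmetric, so they have equal $\psi$. Hence $\varphi(P)=\varphi(Q')$. Their middle colors agree, so $P$ and $Q'$ are aligned. The claim applies again.

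Which case holds depends only on $\gamma$. If neither holds, the oriented cofaces of the $\gamma$-colored paths in $G$ form a track. By Lemma 9, one of them is full. Its color is settled, contradicting $G\not\cong H$. ∎

### A.7 Proof for Lemma 12

Suppose $G\not\cong H$. Both graphs then have an edge.

**Step 1: there is a discordant pair.** Suppose there is none. If no color is ambiguous, downward induction with Lemma 11 settles all edge colors, and every edge is full. Otherwise, let $k$ be the highest dimension of an ambiguous color. The same induction settles all colors of dimension $k$, and Lemmas 8 and 9 give a full $k$-path. Both cases contradict $G\not\cong H$.

**Step 2: a minimal pair.** Let $P,Q$ be a discordant pair of least dimension $k$. By (2), a profile is equivalent to the values of $g$ on all subpaths. We note:

$(*)$ In every discordant pair, the highest differing row has index $j\ge k-2$.

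Indeed, by Proposition 4, a difference of $g$-values in a row already occurs at position 0. The initial $(j+2)$-paths therefore form a discordant pair.

Hence rows $k-2$ of $P$ and $Q$ are $\alpha\beta\alpha$ and $\beta\alpha\beta$. Let $\mathcal A$ be the track of Lemma 8. Let $\mathcal T\subseteq\mathcal A$ be the track of paths reachable from $P$ through shared stations. Exchanging the graphs if necessary, it lies in $G$.

Along its trajectories, rows up to $k-2$ are 2-periodic. So are the degrees and the chords of span at most $k-2$. Say that $\mathcal T$ *branches* if some station has two allowed extensions on one side. There are two cases.

*Case I: $g(\alpha)\ne g(\beta)$.* By (2), we may name the colors so that $g(\alpha)=g(\beta)+1$. A member of $\mathcal A$ is then closed exactly when its middle color is $\beta$. In particular, $k\ge3$.

Orient a station $\tau$ so that $c(\tau^r)=\beta$, and take $w_1\tau,\tau w_2\in\mathcal A$. Then $w_1\notin R(\tau)$ and $w_2\in L(\tau)$. The path $w_2\tau$ is closed with middle color $\alpha$, so it is not in $\mathcal A$.

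Any $w\in R(\tau)\setminus\{w_2\}$ would be allowed by (4), and (T1) applied to $w_2\tau w$ would put $w_2\tau$ in $\mathcal A$. Thus $R(\tau)=\{w_2\}$, and (1) gives $L(\tau)=\{w_1,w_2\}$. So $\mathcal T$ does not branch.

*Case II: $g(\alpha)=g(\beta)$.* By (1), every station has $|L|=|R|$. By (2), color determines closedness in $\mathcal A$.

Let $j$ be the highest row in which the $g$-values of $P$ and $Q$ differ. The path $P^\ell$ is aligned with the reverse of $Q^\ell$, so their profiles agree by minimality. In row $j$, the $g$-value of $P$ at position 0 therefore equals that of $Q$ at position $k-1-j$. By periodicity, this position must be odd.

Put $s=j+2$. Then $s\equiv k\pmod 2$, and $s\le k-2$ because $j\ne k-2$. By (2), $P$ has a chord of span $s$ at exactly every second position. The same holds along every trajectory of $\mathcal T$.

**Step 3: $\mathcal T$ does not branch.** Suppose it branches at $\tau=v_0\dots v_{k-1}$. We are in Case II. By (T1), all extensions on the opposite side are allowed. Since $|L|=|R|$, both sides have at least two allowed extensions.

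The positions $-1$ and $k-s$ have opposite parity, so the allowed extensions on one side create a chord of span $s$. Reversing $\mathcal T$ if necessary, this is the right side. The ends of $Z=v_{k-s}\dots v_{k-1}$ then have two common neighbors outside $Z$.

Every path of color $c(Z)$ has this property. Indeed, the number of such neighbors is half the number of closed cofaces, and color determines closedness in dimension $s<k$.

Now let $v_0\dots v_{k-1}$ instead be a station given by Lemma 9, with allowed right extension by $v_k$. By periodicity, some $i\in\{0,1\}$ satisfies
$$c(v_i\dots v_{i+s-1})=c(Z),\qquad v_i\sim v_{i+s},\qquad v_{i+1}\not\sim v_{i+s+1}.$$
Put $X=v_i\dots v_k$. Since $v_0$ has a neighbor outside the station, $G-X^\ell$ is connected. So every component of $G-X$ is adjacent to $v_k$.

Choose a common neighbor $u$ of $v_i$ and $v_{i+s-1}$ outside $v_i\dots v_{i+s}$. There are no triangles, so $u\ne v_{i+s+1}$. Define
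$$Y=\begin{cases}uX,&u\notin X,\\ v_{t-1}v_{t-2}\dots v_i\,v_t\dots v_k,&u=v_t\in X.\end{cases}$$
In both cases $Y$ is full, has dimension at least $k-1$, and contains $u\,v_i\dots v_{i+s+1}$ or its reverse. The chord indicators of span $s$ on this subpath are $1,1,0$, which is not 2-periodic.

Let $S$ be any path containing $Y$. One of its rows up to $k-2$ is not 2-periodic. By Proposition 4 and $(*)$, every path aligned with $S$ has the same profile. Hence all paths of color $c(S)$ have such a row. This color therefore has no discordant pair, and it is unambiguous if its dimension is at least $k$.

Downward induction with Lemma 11 settles all these colors, including $c(Y)$. This contradicts $G\not\cong H$.

**Step 4: a single trajectory.** The track $\mathcal T$ now consists of the windows $P_i=v_i\dots v_{i+k}$ of one trajectory. By Lemma 9, we can index it so that $G-P_0^\ell$ is connected. By (T1),
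$$R(P_i)\subseteq\{v_{i+k+1}\},\qquad L(P_i)\subseteq\{v_{i-1}\}.\tag{5}$$

Suppose that $j\ge k$, that $v_0\dots v_j$ is a path, and that every component of its complement is adjacent to $v_j$. By (5), the complement is empty, or it is connected and contains $v_{j+1}$. By induction, $v_0\dots v_{n-1}$ is a Hamiltonian path, where $n=|V(G)|$.

Also by (5), in a segment of the trajectory with distinct vertices, a chord of span greater than $k$ can only join the two ends. Indeed, such a chord $v_iv_j$ forces $v_{j+1}=v_i$ and $v_{i-1}=v_j$.

Choose a trajectory $(v'_i)$ of $\mathcal A$ in $H$, with windows $P'_i$, such that $(P'_0)^\ell$ is aligned with $P_0^\ell$. Inductively, each of its stations has the color of a station of $\mathcal T$. It therefore has exactly two cofaces in $\mathcal A$, one on each side. So the preceding conclusions hold in $H$, with a Hamiltonian segment starting at some index. The graphs share all colors, so $H$ also has $n$ vertices.

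We claim that $P_i$ and $P'_i$ have the same profile, which depends only on the parity of $i$.

- *Degrees and spans at most $k-2$.* These are periodic, and they agree on the initial stations by the minimality of $k$.
- *Span $k$.* In Case I, the middle color decides closedness. For Case II, let $w_1\tau$ and $\tau w_2$ be the allowed extensions of a station. By (4), $L(\tau),R(\tau)\subseteq\{w_1,w_2\}$. As $|L(\tau)|=|R(\tau)|$, both extensions are closed or neither is. So closedness is constant along each trajectory, and color determines this constant.
- *Span $k-1$.* A station with a closed extension is not closed, since there are no triangles. Any other station has $|R(\tau)|=1$ by (4). Then $\mathrm{cl}(\tau)=|R(\tau^r)|-1$, which the first item determines.

We can arrange that $v'_0\dots v'_{n-1}$ is Hamiltonian. For $n\le k+2$, this follows from $|R(P'_0)|=|R(P_0)|$.

For $n\ge k+3$, both $R(P_0)$ and $R(P_1)$ are nonempty, hence so is every $R(P'_i)$. The vertex following a Hamiltonian segment is then reached by a chord of span greater than $k$. It must be the first vertex of that segment. Thus all later segments of $n$ vertices are Hamiltonian, and we shift the indices by an even number.

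The bijection $v_i\mapsto v'_i$ preserves adjacency and non-adjacency, except possibly between the two ends. It preserves degrees, so it is an isomorphism. This is the final contradiction. ∎

### A.8 Proof for Lemma 13

A trajectory of dimension $k$ contains a cycle of length at least $k+1$. By Lemma 8, no color of dimension $q$ or $q+1$ is ambiguous. By (2), color determines closedness in these dimensions. So neither graph has a closed path there, and $R(P)=R(P^r)$ for such paths.

Unambiguity has one more consequence. If a $q$-path is not symmetric, the color of an extension determines its side. So aligned non-symmetric $q$-paths have the same extension colors on each side.

A *slide* of a path $P$ is a path $(Pw)^r$. The *depth* $d(P)\le\infty$ of a $q$-path is the supremum of the number of successive slides from it. Depths in $G$ are finite, since $G$ has no long cycle.

**Claim.** Aligned $q$-paths have equal depth.

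We show by induction on $t$ that they have equal $\min(d,t)$. This is trivial for $t=0$. Assume it for $t$, and suppose that aligned paths $P,Q$ satisfy $d(P)=t<d(Q)$.

If $P$ is not symmetric, the slides of $P$ and $Q$ can be matched in aligned pairs, contradicting the induction hypothesis. So $P$ is symmetric, and $d(\bar P),d(\bar Q)\ge t$.

The paths $\tau=P^r$ and $\tau'=Q^r$ are aligned. Call a coface of either one *long* if its depth is at least $t$ when the added vertex is placed last. By induction, the color of the coface decides this. The path $\tau$ has long cofaces on the left only, whereas $\tau'$ has long cofaces on both sides.

By (1), $\tau$ has a right extension $S$. Since $d(S)<t<d(\bar S)$, the path $S$ is not symmetric. Take a right extension $S'$ of $\tau''\in\{\tau',\bar\tau'\}$ that is aligned with $S$.

The left extensions of $S$ and $S'$ have equal colors. We have $L(S)=L(\tau)$ and $L(S')=L(\tau'')$, so passing to left faces shows that the left extensions of $\tau$ and $\tau''$ have equal colors. All long cofaces of $\tau''$ therefore lie on its left. This contradiction proves the claim.

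It follows that depths in $H$ are finite, so $H$ has no cycle longer than $q$ either. Depth decreases strictly under slides, and all orientations of paths of a symmetric color are aligned. Hence a symmetric color occurs at most once in row $q$ of any path.

Define the *flag* of a $(q+1)$-path $W$ as $(c(W),c(W^\ell))$. We show that it determines the multiset of flags of the slides of $W$. These slides are the right extensions of $W^r$, so this is already known when $W^r$ is not symmetric.

Otherwise, put $\alpha=c(W^\ell)$ and $\beta=c(W^r)$. These are distinct, since $\beta$ is symmetric. Suppose one color occurred both as a left and as a right extension of paths with this flag. By Proposition 4, row $q$ of the left extension would be $\beta\alpha\beta$, which is impossible. So the flag determines the colors of the right extensions, and hence the flags of the slides.

Finally, give each oriented path of dimension at least $q+2$ the sequence of flags of its $(q+1)$-subpaths. Color a cell by the unordered pair of sequences of its two orientations. Either sequence determines the other, and the color determines the face colors.

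There are no long cycles, so the extensions at an end are those of the $(q+1)$-subpath at that end. Their colors are therefore determined as well, also in dimension $q+1$. The extended coloring is stable. ∎

### A.9 Proof for Theorem 14

Let $G$ be triangle-free with no cycle longer than $q$, and let $H$ have the same PWL($q+2$) histogram. No 2-path of $H$ has three faces, so $H$ is triangle-free.

By Lemmas 13 and 12, a component of $G$ and a component of $H$ that share a color are isomorphic. Every color occurs in both graphs, so the color of a vertex determines the isomorphism type of its component. Counting vertices shows that each type has the same multiplicity in $G$ and $H$. Hence $G\cong H$.

Taking $q=\max(2,|V(G)|)$ covers every triangle-free graph. The pair $2C_q,C_{2q}$ of Section 5.1 gives the lower bound. ∎

### A.10 Proof for Corollary 15

The subdivision of $G$ is bipartite and has no cycle longer than $2q$, so Theorem 14 identifies it. On each component, an isomorphism between two subdivisions either preserves the class of original vertices or exchanges the two classes. In the first case, it induces an isomorphism of the original components. In the second, all degrees equal two, and the original components are cycles of the same length. ∎
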